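# A sharp gradient inequality for the Jordan product merit function on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Symmetric cone complementarity problems; Optimization reformulations; Jordan product; Stationary points; Trace inequalities

**Abstract.** Pan and Chen used the merit function $\frac12\|x\circ y\|^2$ to reformulate the extended second-order cone linear complementarity problem. Their stationary point analysis of this function rests on an argument that fails for $3\times3$ matrices. We show that its conclusion holds on every symmetric cone, by proving that

$$\langle x,y\rangle\,\big\langle x\circ(x\circ y),\,y\circ(x\circ y)\big\rangle\ \geqslant\ \tfrac12\|x\circ y\|^4$$

for all $x,y$ in the cone. The constant is optimal on every nonpolyhedral symmetric cone. We then consider the functions $\theta\|x\circ y\|^2+(\frac12-\theta)\langle x^2,y^2\rangle$. On any nonpolyhedral symmetric cone, the stationary points of the associated cone constrained reformulation are solutions for all feasible, row-block-sufficient problems if and only if $-(3+2\sqrt2)<\theta\leqslant1$. The proof uses the bound $\operatorname{Re}\operatorname{tr}(X^2Y^2XY)\geqslant-\frac12\big[\operatorname{tr}(X^3Y^3)\operatorname{tr}((XY)^3)\big]^{1/2}$ for positive semidefinite matrices, which we establish with the best dimension-free constant.

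## 1. Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with simple factors $\mathbb V_1,\dots,\mathbb V_q$, and let $\mathcal K$ be its cone of squares. The extended symmetric cone linear complementarity problem asks for $x,y\in\mathbb V$ and $z\in\mathbb R^p$ satisfying

$$\begin{cases}Mx-Ny+Pz\in\Omega,\\ x\in\mathcal K,\quad y\in\mathcal K,\quad\langle x,y\rangle=0.\end{cases}\tag{1}$$

Here $M,N:\mathbb V\to\mathbb R^m$ and $P:\mathbb R^p\to\mathbb R^m$ are linear, and $\Omega=\{u\in\mathbb R^m\mid Eu-r\in\mathcal E\}$ for a matrix $E$, a vector $r$ and a closed convex cone $\mathcal E$. The problem is *feasible* if all its conditions other than $\langle x,y\rangle=0$ can be met.

For products of second-order cones, Pan and Chen [14] followed Solodov [17] in replacing (1) by

$$\min_{x,y\in\mathcal K,\ z\in\mathbb R^p}\ f(x,y,z):=\frac12\Big\|\big[E(Mx-Ny+Pz)-r\big]^+_{\mathcal E^\circ}\Big\|^2+\gamma\psi(x,y),\qquad\gamma>0.\tag{2}$$

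Under a row sufficiency condition, they proved for four choices of $\psi$ that the stationary points of (2) solve (1). Three of these depend only on the numbers $\langle x_i,y_i\rangle$, and their analysis carries over to other self-dual cones. The fourth, called $\psi_5$ in [14], is the least-squares residual of the complementarity equation:

$$\psi_{\rm J}(x,y):=\tfrac12\|x\circ y\|^2 .$$

Its analysis requires the inequality

$$\big\langle x\circ(x\circ y),\,y\circ(x\circ y)\big\rangle\geqslant0\qquad\text{for all }x,y\in\mathcal K,\tag{3}$$

with equality only when $\langle x,y\rangle=0$. The appendix of [14] obtains this by a computation in Lorentz coordinates. The conclusions of [14] remark, without proof, that the reformulations extend to symmetric cones. However, the lower bound produced by that computation can be negative for $3\times3$ matrices (Section 2.2). We therefore ask: *is (3) true on every symmetric cone, and which related quartic merit functions share this property?*

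Stationary point conditions beyond second-order cones are known for several other merit functions. See Tseng [20] for semidefinite problems, Kong et al. [11] for the implicit Lagrangian, and Pan et al. [13] for the Fischer–Burmeister function. For $\psi_{\rm J}$, one might try to prove that the Jacobian of the underlying equations is nonsingular. In semidefinite programming this Jacobian defines the Alizadeh–Haeberly–Overton direction [1]. That direction exists at interior points with $XY+YX\succeq0$ [16], but not at all interior points [19], so this approach is unavailable.

For positive semidefinite matrices, (3) is the trace inequality $\tau_0+5\tau_1+2\tau_2\geqslant0$, where

$$\tau_0=\operatorname{tr}(X^3Y^3),\qquad\tau_1=\operatorname{Re}\operatorname{tr}(X^2Y^2XY),\qquad\tau_2=\operatorname{tr}\big((XY)^3\big).\tag{4}$$

Johnson and Hillar [10] discovered that $\tau_1$ can be negative. The known relations include $\tau_2\leqslant\tau_0$ [12], $|\tau_1|\leqslant\tau_0$ [2,4], and the Cauchy–Schwarz bound $\tau_1^2\leqslant\tau_0\tau_2$. The inequality $3\tau_0+6\tau_1+\tau_2\geqslant0$ is the first nontrivial case of the Lieb–Seiringer form of the Bessis–Moussa–Villani conjecture, which Stahl [18] proved in general. Hägele [8] recently strengthened this case to $\tau_0+2\tau_1\geqslant3\tau_2$ for $3\times3$ matrices. These relations together do not imply (3): the triple $(10,-3,1)$ satisfies all of them and has $\tau_0+5\tau_1+2\tau_2<0$.

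In this paper we prove (3) on every symmetric cone, in a sharp quantitative form (Theorem 3.1). The same method gives the optimal dimension-free bound $\tau_1\geqslant-\frac12\sqrt{\tau_0\tau_2}$ (Theorem 3.2). We apply it to the family

$$\varphi_\theta(x,y):=\theta\|x\circ y\|^2+\big(\tfrac12-\theta\big)\langle x^2,y^2\rangle,\qquad\theta\in\mathbb R,\tag{5}$$

which contains $\psi_{\rm J}=\varphi_{1/2}$. On matrices, $2\varphi_\theta=(1-\theta)\operatorname{tr}(X^2Y^2)+\theta\operatorname{tr}(XYXY)$. Thus (5) consists of all linear combinations of traces of words with two $X$'s and two $Y$'s that reduce to Solodov's function $\frac12\sum_i(x_iy_i)^2$ on diagonal matrices. We determine exactly which members make the stationary points of (2) solutions for all feasible, row-block-sufficient problems. The answer is the same for every nonpolyhedral symmetric cone (Theorems 4.1 and 4.2). To our knowledge, these results are new.

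Section 2 reduces the computations to matrices and gives two examples. Section 3 proves the two inequalities, and Section 4 treats stationary points. Section 5 concludes, and Appendix A constructs nearly extremal matrices for Theorem 3.2.

We write $e$ for the unit of $\mathbb V$ and $x_i$ for the component of $x$ in $\mathbb V_i$. The inner product may be any associative one, meaning that $\langle u\circ v,w\rangle=\langle u,v\circ w\rangle$. Complex matrices carry the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(AB^*)$ and the Frobenius norm. The symbol $[\cdot]^+_{\mathcal E^\circ}$ denotes projection onto the polar cone of $\mathcal E$, and $0^+\Omega=\{d\mid Ed\in\mathcal E\}$. As in [14], the pair $M,N$ is *X-row-block-sufficient with respect to $\Omega$* if, for every $v\in(0^+\Omega)^\circ$,

$$\big\langle(M^*v)_i,(N^*v)_i\big\rangle\leqslant0\ \text{ for all }i\quad\Longrightarrow\quad\big\langle(M^*v)_i,(N^*v)_i\big\rangle=0\ \text{ for all }i.$$

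This holds whenever $MN^*$ is copositive on $(0^+\Omega)^\circ$. In particular, it holds for the standard problem $y=Lx-r$ with $L$ monotone.

## 2. Preliminaries and examples

We refer to [6] for Euclidean Jordan algebras. The cone $\mathcal K$ is self-dual. The quadratic representation of $x$ is $\mathcal Q_xy:=2x\circ(x\circ y)-x^2\circ y$. For Hermitian matrices, $X\circ Y=\frac12(XY+YX)$ and $\mathcal Q_XY=XYX$. The following standard reduction applies even when $\mathbb V$ has an exceptional factor.

**Lemma 2.1.** *Let $x,y\in\mathcal K$, and let $\mathbb A$ be the subalgebra generated by $e,x,y$. There are finitely many numbers $c_j>0$ and Jordan homomorphisms $\pi_j$ from $\mathbb A$ into algebras of complex Hermitian matrices such that*

$$\langle u,v\rangle=\sum_jc_j\operatorname{tr}\big(\pi_j(u)\pi_j(v)\big)\qquad\text{for all }u,v\in\mathbb A.$$

*The matrices $X_j:=\pi_j(x)$ and $Y_j:=\pi_j(y)$ are positive semidefinite.*

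**Proof.** By the Shirshov–Cohn theorem [9], a Jordan algebra generated by two elements and the unit is special. Hence the Euclidean Jordan algebra $\mathbb A$ is an orthogonal sum of simple ideals, none of which is exceptional. By the classification [6, Ch. V], each ideal is a spin factor or an algebra of real, complex or quaternionic Hermitian matrices. Each therefore embeds into complex Hermitian matrices.

Let $\pi_j$ be the projection onto the $j$th ideal followed by such an embedding. Any two associative inner products on a simple Euclidean Jordan algebra are proportional [6, Ch. III], which gives the numbers $c_j$. Finally, $x^{1/2}$ and $y^{1/2}$ belong to $\mathbb A$, so $X_j$ and $Y_j$ are squares of Hermitian matrices. □

Differentiating (5) gives

$$\nabla_x\varphi_\theta=(1-\theta)\,x\circ y^2+\theta\,\mathcal Q_yx,\qquad\nabla_y\varphi_\theta=(1-\theta)\,x^2\circ y+\theta\,\mathcal Q_xy.\tag{6}$$

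Put $\Delta_\theta(x,y):=\langle\nabla_x\varphi_\theta(x,y),\nabla_y\varphi_\theta(x,y)\rangle$, so that $\Delta_{1/2}$ is the left side of (3). Define also

$$\tau_0:=\langle x^3,y^3\rangle,\qquad\tau_1:=\langle x\circ y^2,\mathcal Q_xy\rangle,\qquad\tau_2:=\langle\mathcal Q_yx,\mathcal Q_xy\rangle .$$

For matrices these agree with (4), and cyclicity of the trace gives

$$\langle X\circ Y^2,X^2\circ Y\rangle=\tfrac12(\tau_0+\tau_1),\qquad\langle YXY,X^2\circ Y\rangle=\tau_1 .$$

By Lemma 2.1, it follows that for all $x,y\in\mathcal K$,

$$2\Delta_\theta=(1-\theta)^2(\tau_0+\tau_1)+4\theta(1-\theta)\tau_1+2\theta^2\tau_2 .\tag{7}$$

In particular, $8\Delta_{1/2}=\tau_0+5\tau_1+2\tau_2$.

### 2.1. Two rank-one projections

Suppose that $\mathcal K$ is nonpolyhedral. Then some simple factor has rank at least two. By the Peirce decomposition [6, Ch. IV], it contains orthogonal primitive idempotents $e_1,e_2$ and an element $w$ with $e_1\circ w=e_2\circ w=w/2$ and $w^2=e_1+e_2$. Their span is a copy of the real symmetric $2\times2$ matrices, on which the inner product is $\kappa\operatorname{tr}(UV)$ for some $\kappa>0$.

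In this copy, for $0<t<1$, take

$$x=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad y=\begin{pmatrix}t&\sqrt{t(1-t)}\\\sqrt{t(1-t)}&1-t\end{pmatrix}.\tag{8}$$

Both elements lie in $\mathcal K$, and

$$\langle x,y\rangle=\kappa t,\qquad\|x\circ y\|^2=\tfrac12\kappa t(1+t),\qquad(\tau_0,\tau_1,\tau_2)=\kappa(t,t^2,t^3).\tag{9}$$

Hence $\Delta_\theta(x,y)=\frac12\kappa t\,k_\theta(t)$, where

$$k_\theta(t):=(1-\theta)^2(1+t)+4\theta(1-\theta)t+2\theta^2t^2 .\tag{10}$$

### 2.2. The obstruction in rank three

Write $u=x\circ y$. On a second-order cone, the computation in [14, Appendix A] amounts to the chain $\Delta_{1/2}\geqslant\langle u,u^2\rangle\geqslant0$. The second inequality fails for $3\times3$ matrices. Indeed,

$$T=\begin{pmatrix}1&-14&-14\\0&2&-14\\0&0&3\end{pmatrix}$$

equals $SDS^{-1}$ with $S$ real and $D=\operatorname{diag}(1,2,3)$. The positive definite matrices $X=SS^T$ and $Y=S^{-T}DS^{-1}$ satisfy $XY=T$. Thus $X\circ Y=\frac12(T+T^T)$, and

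$$\operatorname{tr}\big((X\circ Y)^3\big)=36+36\cdot7^2-6\cdot7^3=-258 .$$

## 3. Gradient and trace inequalities

Both inequalities of this section come from one matrix lemma. For positive semidefinite matrices $X,Y$, set

$$G:=X^{1/2}Y^{1/2},\qquad A:=XGY,\qquad B:=GG^*G.\tag{11}$$

Cyclicity of the trace gives

$$\begin{gathered}\|A\|^2=\tau_0,\qquad\langle A,B\rangle=\tau_1,\qquad\|B\|^2=\tau_2,\\ \|G\|^2=\langle X,Y\rangle,\qquad\langle A+B,G\rangle=2\|X\circ Y\|^2.\end{gathered}\tag{12}$$

Each of $G,A,B$ vanishes exactly when the ranges of $X$ and $Y$ are orthogonal.

The proof below truncates $GG^*$ in a basis that makes a different matrix, $AG^*$, triangular. Estimating a triangular truncation by expanding the trace of a power is a classical device, modelled on M. Riesz's treatment of conjugate functions; see Gohberg and Krein [7].

**Lemma 3.1.** *Let $G,A,B$ be given by (11). There is a matrix $C$ such that*

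(a) *$\langle C,G\rangle=\langle C,B\rangle=0$;*

(b) *$\langle A,B\rangle\geqslant\langle A,C\rangle$;*

(c) *$3\|C\|^2\leqslant\|B\|^2$, with strict inequality if $G\neq0$.*

**Proof.** The matrix $R:=AG^*=X(GYG^*)$ is a product of two positive semidefinite matrices, so its eigenvalues are real and nonnegative. By Schur's theorem, after a simultaneous unitary change of basis we may assume that $R$ is upper triangular with $R_{ii}\geqslant0$.

Write $\Lambda:=GG^*=H+H^*$, where $H$ is upper triangular and $H_{ii}=\Lambda_{ii}/2\geqslant0$. Then $B=(H+H^*)G$. Define

$$C:=(H-H^*)G .$$

(a) Since $H-H^*$ is skew-Hermitian and $\Lambda$ is Hermitian,

$$\langle C,G\rangle=\operatorname{Re}\operatorname{tr}\big((H-H^*)\Lambda\big)=0,\qquad\langle C,B\rangle=\operatorname{Re}\operatorname{tr}\big((H-H^*)\Lambda^2\big)=0 .$$

(b) We have $B-C=2H^*G$. Since $R$ and $H$ are both upper triangular,

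$$\langle A,B-C\rangle=2\operatorname{Re}\operatorname{tr}(AG^*H)=2\sum_iR_{ii}H_{ii}\geqslant0 .$$

(c) The number $\operatorname{tr}(H^3)=\frac18\sum_i\Lambda_{ii}^3$ is real. Expanding the products, we obtain

$$\begin{aligned}\|B\|^2&=\operatorname{tr}\big((H+H^*)^3\big)=6\operatorname{Re}\operatorname{tr}(H^2H^*)+2\operatorname{tr}(H^3),\\ \|C\|^2&=-\operatorname{tr}\big((H-H^*)^2(H+H^*)\big)=2\operatorname{Re}\operatorname{tr}(H^2H^*)-2\operatorname{tr}(H^3).\end{aligned}$$

Therefore $\|B\|^2-3\|C\|^2=\sum_i\Lambda_{ii}^3$. This sum is nonnegative, and it is positive unless $G=0$. □

**Theorem 3.1.** *For every symmetric cone $\mathcal K$ and all $x,y\in\mathcal K$, inequality (3) holds, and*

$$\langle x,y\rangle\,\big\langle x\circ(x\circ y),\,y\circ(x\circ y)\big\rangle\geqslant\tfrac12\|x\circ y\|^4 .\tag{13}$$

*On each nonpolyhedral symmetric cone, the constant $\frac12$ is the largest possible.*

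**Proof.** Consider first positive semidefinite matrices. By (7), (12) and Lemma 3.1,

$$\begin{aligned}8\Delta_{1/2}(X,Y)&=\|A+B\|^2+3\langle A,B\rangle+\|B\|^2\\&\geqslant\|A+B\|^2+3\langle A+B,C\rangle+3\|C\|^2\\&\geqslant\big\|A+B+\tfrac32C\big\|^2 .\end{aligned}$$

In particular, $\Delta_{1/2}(X,Y)\geqslant0$. Since $\langle C,G\rangle=0$, the Cauchy–Schwarz inequality now yields

$$2\|X\circ Y\|^2=\big\langle A+B+\tfrac32C,\,G\big\rangle\leqslant\big(8\Delta_{1/2}(X,Y)\,\langle X,Y\rangle\big)^{1/2}.$$

For general $x,y\in\mathcal K$, Lemma 2.1 gives $\Delta_{1/2}(x,y)=\sum_jc_j\Delta_{1/2}(X_j,Y_j)\geqslant0$. It also gives

$$\|x\circ y\|^2\leqslant\sum_jc_j\big(2\Delta_{1/2}(X_j,Y_j)\langle X_j,Y_j\rangle\big)^{1/2}\leqslant\big(2\Delta_{1/2}(x,y)\langle x,y\rangle\big)^{1/2},$$

which is (13).

For the pair (8), the values in (9) give

$$\frac{\langle x,y\rangle\,\Delta_{1/2}(x,y)}{\|x\circ y\|^4}=\frac{1+5t+2t^2}{2(1+t)^2}.$$

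This tends to $\frac12$ as $t\downarrow0$, so the constant cannot be increased. □

The next result says that the angle between $A$ and $B$ is always less than $120^\circ$.

**Theorem 3.2.** *For every symmetric cone $\mathcal K$ and all $x,y\in\mathcal K$,*

$$-\tfrac12\sqrt{\tau_0\tau_2}\leqslant\tau_1\leqslant\sqrt{\tau_0\tau_2}.\tag{14}$$

*The first inequality is strict if $\langle x,y\rangle>0$. No constant smaller than $\frac12$ is valid for real positive semidefinite matrices of all orders.*

**Proof.** For matrices, the upper bound follows from (12) and the Cauchy–Schwarz inequality. For the lower bound, Lemma 3.1 gives

$$4\langle A,B\rangle\geqslant\langle A,B+3C\rangle\geqslant-\|A\|\big(\|B\|^2+9\|C\|^2\big)^{1/2}\geqslant-2\|A\|\|B\| .$$

If $\langle X,Y\rangle>0$, then $G$ and $A$ are nonzero and the last step is strict.

In general, sum these inequalities for the pairs $(X_j,Y_j)$ of Lemma 2.1, and use

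$$\sum_jc_j\sqrt{\tau_0(X_j,Y_j)\,\tau_2(X_j,Y_j)}\leqslant\sqrt{\tau_0(x,y)\,\tau_2(x,y)} .$$

If $\langle x,y\rangle>0$, at least one of the summed lower bounds is strict. Optimality of the constant is proved in Appendix A. □

Since $3\tau_0-3\sqrt{\tau_0\tau_2}+\tau_2\geqslant0$, Theorem 3.2 also contains the case of Stahl's theorem quoted in Section 1.

## 4. Stationary points of the constrained reformulations

We now determine for which $\theta$ the stationary points of (2) with $\psi=\varphi_\theta$ solve (1). Let

$$\Theta:=\big(-3-2\sqrt2,\ 1\big].$$

We begin with the polynomial (10), which describes $\Delta_\theta$ on pairs of rank-one projections.

**Lemma 4.1.** *If $\theta\in\Theta$, then $k_\theta(t)>0$ for all $t\in(0,1]$. If $\theta\notin\Theta$, then $k_\theta(t)\leqslant0$ for some $t\in(0,1)$.*

**Proof.** Positivity is clear for $0\leqslant\theta\leqslant1$. For other $\theta$, put $\beta:=\theta/(\theta-1)>0$. Then

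$$k_\theta(t)=(1-\theta)^2\big[1-(4\beta-1)t+2\beta^2t^2\big],$$

and $\theta\in\Theta$ is equivalent to $\beta<(2+\sqrt2)/4$.

If $\beta\leqslant\frac14$, the bracket is positive for $t>0$. If $\beta>\frac14$, its minimum is $1-(4\beta-1)^2/(8\beta^2)$, attained at $t_*=(4\beta-1)/(4\beta^2)>0$. This minimum is positive exactly when $\beta<(2+\sqrt2)/4$. When it is not positive, we have $\beta\neq\frac12$, and so $1-t_*=(2\beta-1)^2/(4\beta^2)>0$. □

Theorem 3.2 allows us to pass from these special pairs to all pairs in the cone.

**Proposition 4.1.** *Let $\theta\in\Theta$ and $x,y\in\mathcal K$.*

(a) *If $\langle x,y\rangle=0$, then $\varphi_\theta$ and both its partial gradients vanish at $(x,y)$.*

(b) *If $\langle x,y\rangle>0$, then $\varphi_\theta(x,y)>0$ and $\Delta_\theta(x,y)>0$.*

(c) *If $\xi,\eta\in\mathcal K$ and $\langle\xi,x\rangle=\langle\eta,y\rangle=0$, then $\langle\xi,\nabla_y\varphi_\theta(x,y)\rangle=\langle\eta,\nabla_x\varphi_\theta(x,y)\rangle=0$.*

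**Proof.** (a) In Lemma 2.1 we have $\operatorname{tr}(X_jY_j)=0$, and hence $X_jY_j=Y_jX_j=0$, for every $j$. The claim follows from (5) and (6).

(b) For matrices,

$$2\varphi_\theta(X,Y)=\|GG^*\|^2+\tfrac12(1-\theta)\|XY-YX\|^2 .$$

Together with Lemma 2.1, this gives $\varphi_\theta(x,y)>0$. Likewise, $\tau_0,\tau_2>0$ by (12).

The Lieb–Thirring inequality $\operatorname{tr}((XY)^3)\leqslant\operatorname{tr}(X^3Y^3)$ for positive semidefinite $X,Y$ [12], combined with Lemma 2.1, shows that $\sigma:=\sqrt{\tau_2/\tau_0}$ lies in $(0,1]$. By Theorem 3.2, $\tau_1=c\sigma\tau_0$ for some $c\in(-\frac12,1]$. Thus (7) becomes

$$\frac{2\Delta_\theta}{\tau_0}=\ell(c):=(1-\theta)^2(1+c\sigma)+4\theta(1-\theta)c\sigma+2\theta^2\sigma^2 .$$

The function $\ell$ is affine, and its endpoint values are

$$\ell\big(-\tfrac12\big)=\tfrac12(1-\theta)^2(1-\sigma)+\tfrac12(1-\theta-2\theta\sigma)^2\geqslant0,\qquad\ell(1)=k_\theta(\sigma)>0 .$$

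The last inequality is Lemma 4.1. Hence $\ell$ is positive on $(-\frac12,1]$.

(c) Since $\varphi_\theta(x,\cdot)$ is a quadratic form, we have $\langle\xi,\nabla_y\varphi_\theta(x,y)\rangle=\langle\nabla_y\varphi_\theta(x,\xi),y\rangle$. The right side is zero by (a). The other identity follows by symmetry. □

**Theorem 4.1.** *Let $\mathcal K$ be any symmetric cone, let $\theta\in\Theta$, and let $\gamma>0$. Suppose that (1) is feasible and that $M,N$ are X-row-block-sufficient with respect to $\Omega$. Then the stationary points of (2) with $\psi=\varphi_\theta$ are exactly the solutions of (1). In particular, this holds for $\psi=\psi_{\rm J}$.*

**Proof.** With Proposition 4.1 available, we can follow the argument of [14, Theorem 3.1]. The first term of $f$ is half the squared distance from $E(Mx-Ny+Pz)-r$ to $\mathcal E$, so it is convex and continuously differentiable. At a solution of (1), both terms of $f$ have zero gradient, and the point is stationary.

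Conversely, let $(x,y,z)$ be stationary, and put

$$v:=E^T\big[E(Mx-Ny+Pz)-r\big]^+_{\mathcal E^\circ}\in(0^+\Omega)^\circ .$$

By self-duality of $\mathcal K$, stationarity means that $P^*v=0$ and

$$\xi:=M^*v+\gamma\nabla_x\varphi_\theta\in\mathcal K,\qquad\eta:=-N^*v+\gamma\nabla_y\varphi_\theta\in\mathcal K,\qquad\langle\xi,x\rangle=\langle\eta,y\rangle=0 .$$

The last two equalities hold in each factor separately. Applying Proposition 4.1 in $\mathbb V_i$, we find

$$\big\langle(M^*v)_i,(N^*v)_i\big\rangle=-\gamma^2\Delta_\theta(x_i,y_i)-\langle\xi_i,\eta_i\rangle\leqslant0,\qquad i=1,\dots,q .$$

Row-block-sufficiency forces equality for every $i$. Hence $\Delta_\theta(x_i,y_i)=0$ for all $i$, and $\langle x,y\rangle=0$ by Proposition 4.1(b).

The gradient of $\varphi_\theta$ therefore vanishes at $(x,y)$. Consequently $(x,y,z)$ is stationary for the convex first term of $f$, and minimizes it over $\mathcal K\times\mathcal K\times\mathbb R^p$. Feasibility makes this minimum zero, so $Mx-Ny+Pz\in\Omega$. □

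The interval $\Theta$ cannot be enlarged on any nonpolyhedral symmetric cone, even for standard monotone problems.

**Theorem 4.2.** *Let $\mathcal K$ be a nonpolyhedral symmetric cone, let $\theta\notin\Theta$, and let $\gamma>0$. There are a monotone linear map $L:\mathbb V\to\mathbb V$ and an element $r\in\mathbb V$ such that the problem*

$$Lx-y=r,\qquad x,y\in\mathcal K,\qquad\langle x,y\rangle=0\tag{15}$$

*is solvable, but its reformulation (2) with $\psi=\varphi_\theta$ has a stationary point that is not a solution. Here $M=L$, $N=E=I$, $P=0$ and $\mathcal E=\{0\}$.*

**Proof.** Choose $t\in(0,1)$ with $k_\theta(t)\leqslant0$, and let $(\bar x,\bar y)$ be the pair (8). Put $g:=\nabla_x\varphi_\theta(\bar x,\bar y)$ and $h:=\nabla_y\varphi_\theta(\bar x,\bar y)$. Then $\langle g,h\rangle\leqslant0$.

By (6), $h$ is a $2\times2$ matrix with $h_{22}=0$ and $h_{12}=\frac12(1-\theta)\sqrt{t(1-t)}\neq0$. It is indefinite, so its inner products with elements of $\mathcal K$ take both signs. Hence no nonzero multiple of $h$ belongs to $\mathcal K$.

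Let $\Pi$ be the orthogonal projection of $\mathbb V$ onto $h^\perp$, and define $L$ through

$$L^*u:=\Pi u+\frac{\langle g,u\rangle h-\langle h,u\rangle g}{\|h\|^2}-\frac{\langle g,h\rangle\langle h,u\rangle}{\|h\|^4}\,h .$$

Then $L^*h=-g$ and $\langle u,Lu\rangle\geqslant\|\Pi u\|^2$ for all $u$. Thus $L$ is monotone, and by compactness $\langle u,Lu\rangle\geqslant\delta\|u\|^2$ on $\mathcal K$ for some $\delta>0$. A continuous coercive variational inequality on a nonempty closed convex set has a solution [5, Section 2.2]. Therefore (15) is solvable for every $r$.

Now take $r:=L\bar x-\bar y-\gamma h$. At $(\bar x,\bar y)$ we have

$$\nabla_xf=\gamma L^*h+\gamma g=0,\qquad\nabla_yf=-\gamma h+\gamma h=0,$$

whereas $\langle\bar x,\bar y\rangle=\kappa t>0$. □

We finish with two consequences. The first concerns the proximal gradient descent method [14, Algorithm 4.1] with a constant parameter $\rho>0$. Write $w=(x,y,z)$ and $\mathcal S=\mathcal K\times\mathcal K\times\mathbb R^p$. Starting in $\mathcal S$, the method takes Armijo steps along

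$$d^k=\big[w^k-\rho^{-1}\nabla f(w^k)\big]^+_{\mathcal S}-w^k .$$

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, every cluster point of $\{w^k\}$ solves (1).*

**Proof.** This is the gradient projection method with the Armijo rule along the feasible direction. For a continuously differentiable function on a closed convex set, its cluster points are stationary [3, Proposition 2.3.1]. Apply Theorem 4.1. □

The second consequence concerns nonlinear problems. It bounds the merit function by its gradient, with a factor that does not depend on the mapping.

**Corollary 4.2.** *Let $F:\mathbb V\to\mathbb V$ be continuously differentiable and monotone, and put $\Psi(x):=\frac12\|x\circ F(x)\|^2$. Whenever $x,F(x)\in\mathcal K$,*

$$\Psi(x)\leqslant\|e\|\,\lambda_{\max}(x)\,\|\nabla\Psi(x)\|,$$

*where $\lambda_{\max}(x)$ is the largest spectral value of $x$.*

**Proof.** Put $y=F(x)$, $u=x\circ y$, $g=y\circ u$ and $h=x\circ u$. Then $\nabla\Psi(x)=g+F'(x)^*h$, and monotonicity gives $\langle g,h\rangle\leqslant\langle\nabla\Psi(x),h\rangle$.

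The eigenvalues of multiplication by $x$ are averages of two spectral values of $x$ [6, Ch. IV], so $\|h\|\leqslant\lambda_{\max}(x)\|u\|$. Also, $\langle x,y\rangle=\langle e,u\rangle\leqslant\|e\|\|u\|$. Theorem 3.1 now yields

$$\tfrac12\|u\|^4\leqslant\langle x,y\rangle\langle g,h\rangle\leqslant\|e\|\,\lambda_{\max}(x)\,\|u\|^2\,\|\nabla\Psi(x)\| .$$

If $u\neq0$, divide by $\|u\|^2$. If $u=0$, there is nothing to prove. □

## 5. Conclusions

The gradient inequality of Pan and Chen holds on every symmetric cone, in the quantitative form (13). On each nonpolyhedral symmetric cone, the stationary points of the reformulation based on $\varphi_\theta$ are solutions for all feasible, row-block-sufficient problems exactly when $-(3+2\sqrt2)<\theta\leqslant1$. Within this family, a merit function that works on the three-dimensional Lorentz cone therefore works on every symmetric cone.

We have not studied convergence rates or numerical performance. Our argument also does not decide whether the analogue of (3) holds for other unitarily invariant norms of $x\circ y$, since Lemma 3.1 relies on an identity of degree three.

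## Appendix A

**Lemma A.1.** *For every $\varepsilon>0$ there are real positive semidefinite matrices $X,Y$ with $\tau_0\tau_2>0$ and $\tau_1/\sqrt{\tau_0\tau_2}<-\frac12+\varepsilon$.*

**Proof.** For nonzero real $n\times n$ matrices $A,G$, not yet assumed to have the form (11), put

$$\chi(A,G):=\frac{\langle A,GG^TG\rangle}{\|A\|\,\|GG^TG\|}.$$

We first make $\chi$ close to $-\frac12$ using triangular Toeplitz matrices, and then realize this value in the form (11). Integrals are over the unit circle with normalized arc length.

*Step 1: the symbols.* We use the classical test functions for conjugate function inequalities [15]. For $0<\alpha<\frac16$, let

$$g(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{\alpha},\qquad h=g^3-1 .$$

These functions belong to the Hardy spaces $H^6$ and $H^2$, respectively. They have real Taylor coefficients, with $g(0)=1$ and $h(0)=0$. On the circle, $\arg g=\pm\pi\alpha/2$ almost everywhere, and $|g(e^{it})|=|\cot(t/2)|^\alpha$. Thus $I_\alpha:=\int|g|^6$ tends to infinity as $\alpha\uparrow\frac16$. Moreover,

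$$\int|h|^2=I_\alpha-1,\qquad\Big|\operatorname{Re}\int hg^2\bar g-I_\alpha\cos(2\pi\alpha)\Big|\leqslant\int|g|^3\leqslant I_\alpha^{1/2}.$$

Since $\cos(\pi/3)=\frac12$, for $\alpha$ close to $\frac16$ we have

$$\frac{\operatorname{Re}\int hg^2\bar g}{\big(\int|h|^2\big)^{1/2}\big(\int|g|^6\big)^{1/2}}>\frac12-\varepsilon .\tag{16}$$

The Fejér means of $g$ and $h$ converge in $L^6$ and $L^2$, respectively. By Hölder's inequality, we may therefore assume that (16) holds for polynomials $g,h$ with real coefficients, $g(0)=1$ and $h(0)=0$.

*Step 2: Toeplitz matrices.* Let $T_n(g)=(\hat g(i-j))_{i,j=1}^n$, and set $G=T_n(g)$ and $A=-T_n(h)^T$. Then $G$ is lower triangular with unit diagonal, and $AG^T$ is strictly upper triangular.

In a fixed product of banded Toeplitz matrices, all but a bounded number of diagonal entries equal the integral of the product of the symbols. The remaining entries stay bounded as $n\to\infty$. Hence

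$$\frac{\langle A,GG^TG\rangle}n\to-\operatorname{Re}\int hg^2\bar g,\qquad\frac{\|A\|^2}n\to\int|h|^2,\qquad\frac{\|GG^TG\|^2}n\to\int|g|^6 .$$

Fix $n$ with $\chi(A,G)<-\frac12+\varepsilon$. Replace $A$ by $A+\delta\operatorname{diag}(1,\dots,n)G^{-T}$, with $\delta>0$ small enough to preserve this inequality. Now $AG^T$ has distinct positive eigenvalues. Hence $AG^T=SDS^{-1}$ with $S$ real and $D$ positive diagonal.

*Step 3: realization.* The positive definite matrices

$$X_0=SS^T,\qquad Y_0=G^{-1}S^{-T}DS^{-1}G^{-T}$$

satisfy $X_0GY_0=A$. Choose $\mu>0$ so that $U:=\mu X_0^{-1/2}GY_0^{-1/2}$ is a contraction, and define the $2n\times n$ isometries

$$J=\begin{pmatrix}I\\0\end{pmatrix},\qquad V=\begin{pmatrix}U\\(I-U^TU)^{1/2}\end{pmatrix}.$$

Put $X=JX_0J^T$ and $Y=VY_0V^T$. Since $J^TV=U$,

$$X^{1/2}Y^{1/2}=\mu JGV^T,\qquad X^{3/2}Y^{3/2}=\mu JAV^T .$$

By (12), this pair has $\tau_0\tau_2>0$ and $\tau_1/\sqrt{\tau_0\tau_2}=\chi(A,G)<-\frac12+\varepsilon$. □
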